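# The $k$-Cover Time of Irreducible Markov Chains and Learning from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time a Markov chain needs to visit every state $k$ times, which is the cost of running an iid learner or tester on a single trajectory. Chan, Ding and Li showed that for reversible chains it has order $t_{\rm cov}+k/\pi_\star$, where $t_{\rm cov}$ is the cover time and $\pi_\star$ the smallest stationary probability. They asked for a tight characterization for all irreducible chains and conjectured the same formula. We give such a characterization, up to universal constants: $k/\pi_\star$ must be replaced by a nested $\ell_p$ functional of the commute times. The conjecture is false, and on $d$ states its worst-case error is a factor of order exactly $\min\{k,\ln d/\ln\ln d\}$. Its consequence for estimation holds nevertheless. Every irreducible kernel can be learned to accuracy $\varepsilon$ in the operator infinity norm from $O(t_{\rm cov}+d/(\pi_\star\varepsilon^2))$ observations.

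## 1 Introduction

The cost of learning or testing a discrete distribution from independent samples is well understood. When the data form one trajectory of a Markov chain, the successive transitions out of a given state are still independent draws from the corresponding row of the kernel (Billingsley, 1961). An iid procedure that needs $k$ samples can therefore be run on every row once each state has been visited $k$ times.

Chan, Ding and Li (2021) named the expected waiting time the *$k$-cover time*, and used it to derive sample bounds for a range of learning and testing problems. For reversible chains they proved
$$t_{\rm cov}^{(k)}\asymp t_{\rm cov}+k/\pi_\star. \tag{1.1}$$
For irreducible chains they obtained the same lower bound, and an upper bound that is larger by logarithmic factors. They left the tight characterization open, conjecturing that (1.1) persists. This paper settles that problem.

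**Our contributions.** For every irreducible chain and every $k$, we show that
$$t_{\rm cov}^{(k)}\asymp t_{\rm cov}+\Psi,$$
where $\Psi$ is defined by a short deterministic recursion in the commute times and the stationary distribution. The number of visits demanded may vary from state to state. We then disprove (1.1) and determine the largest factor by which it can fail.

We also apply the characterization to kernel estimation. Rows that are hard to learn must overlap, which forces their states into a few tight clusters. As a result, the failure of (1.1) does not affect the minimax rate, and we obtain a sample bound with no logarithmic factor for all irreducible chains.

## 2 Definitions and notation

Let $X_0,X_1,\dots$ be an irreducible chain on a set $\Omega$ of size $d\ge2$, with kernel $P$ and stationary distribution $\pi$. Put $\pi_\star=\min_y\pi(y)$ and $\|P-P'\|_\infty=\max_y\sum_z|P(y,z)-P'(y,z)|$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

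Write $T_y=\min\{t\ge0:X_t=y\}$, $H(x,y)=\mathbb E_xT_y$ and $t_{\rm hit}=\max_{x,y}H(x,y)$. The *commute time*
$$\kappa(x,y)=H(x,y)+H(y,x)$$
is a metric, whose closed balls we denote by $B(x,r)$. A set is *$r$-separated* if its distinct points are at distance at least $r$. The visit counts and *local times* are
$$N_y(t)=|\{0\le s<t:X_s=y\}|,\qquad L_y(t)=N_y(t)/\pi(y).$$
A *demand* is a vector $\mathbf k=(k_y)_{y\in\Omega}$ of positive integers. For $U\subseteq\Omega$, set
$$\sigma_U=\min\{t:N_y(t)\ge k_y\text{ for all }y\in U\},\qquad t_{\rm cov}^{(\mathbf k)}=\max_x\mathbb E_x\sigma_\Omega.$$
Constant demand $k$ gives $t_{\rm cov}^{(k)}$, and $t_{\rm cov}=t_{\rm cov}^{(1)}\ge t_{\rm hit}+1$.

**Definition 2.1.** For nonempty $U\subseteq\Omega$, let $k(U)=\max_{y\in U}k_y$. Let $\Delta(U)$ be the $\kappa$-diameter of $U$ if $|U|\ge2$, and let $\Delta(\{y\})=1/\pi(y)$. Define, by induction on $|U|$,
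$$\Psi(U)=\min\Big\{k(U)\Delta(U),\ \ \min_{p\ge1,\ (U_i)}\Big[p\,\Delta(U)+\Big(\sum_i\Psi(U_i)^p\Big)^{1/p}\Big]\Big\}, \tag{2.1}$$
where $(U_i)$ ranges over partitions of $U$ into at least two nonempty parts. In particular, $\Psi(\{y\})=k_y/\pi(y)$.

We use two standard facts, neither of which requires reversibility (Aldous and Fill, 2002, Chapter 2).

First, the excursions between successive visits to $x$ are iid. One excursion visits $y\ne x$ with probability $1/(\pi(x)\kappa(x,y))$. Given that it does, its number of visits to $y$ is geometric with mean $\pi(y)\kappa(x,y)$. It follows that $\kappa(x,y)\ge1/\pi(x)$, so $\Delta$ is monotone under inclusion.

Second, $H(X_t,y)+t-L_y(t)$ is a martingale. Together with the triangle inequality for $H$, this gives
$$\mathbb E_zL_w(T_{z'})=H(z,z')+H(z',w)-H(z,w)\le\kappa(z,z'). \tag{2.2}$$
It also shows, with $\phi_t=H(X_t,y)-H(X_t,x)+H(y,x)$, that
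$$L_x(t)-L_y(t)+\phi_t\ \text{ is a martingale and }\ 0\le\phi_t\le\kappa(x,y). \tag{2.3}$$

## 3 Main results

Section 3.1 states the results on the $k$-cover time, and Section 3.2 gives the application to estimation.

### 3.1 The $k$-cover time of an irreducible chain

**Theorem 3.1 (Characterization).** *For every irreducible chain and every demand $\mathbf k$,*
$$t_{\rm cov}^{(\mathbf k)}\asymp t_{\rm cov}+\Psi(\Omega).$$

Partitioning $\Omega$ into singletons already gives a convenient bound. For every $p\ge1$,
$$t_{\rm cov}^{(\mathbf k)}\le C\Big(t_{\rm cov}+p\,t_{\rm hit}+\big\|(k_y/\pi(y))_{y\in\Omega}\big\|_p\Big). \tag{3.1}$$

**Remark 3.1.** As in (1.1), the ordinary cover time is a parameter of the answer. We do not express it through other quantities, and we do not address the computational cost of evaluating $\Psi$.

**Theorem 3.2 (Worst-case failure of the reversible formula).** *For all $d\ge16$ and $k\ge2$,*
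$$\sup_P\ \frac{t_{\rm cov}^{(k)}}{t_{\rm cov}+k/\pi_\star}\ \asymp\ \min\Big\{k,\frac{\ln d}{\ln\ln d}\Big\},$$
*where the supremum is over irreducible $d$-state chains. The lower bound holds for an aperiodic chain with uniform stationary distribution.*

### 3.2 Estimation with respect to $\|\cdot\|_\infty$

**Theorem 3.3 (Sample complexity upper bound).** *Let $\varepsilon\in(0,1)$, and let $\widehat P$ be the matrix of empirical transition frequencies of $X_0,\dots,X_m$. For every irreducible $P$ and every initial state, if*
$$m\ge C\Big(t_{\rm cov}+\frac{d}{\pi_\star\varepsilon^2}\Big),$$
*then $\|\widehat P-P\|_\infty\le\varepsilon$ with probability at least $9/10$.*

Neither term can be dropped in the minimax sense (Wolfer and Kontorovich, 2021; Chan, Ding and Li, 2021).

**Remark 3.2.** The usual reduction waits for $k\asymp d/\varepsilon^2$ visits to every state. By Theorems 3.2 and 3.3, this can take longer than estimation requires, by a factor of order $\ln d/\ln\ln d$.

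## 4 Overview of techniques

### 4.1 The upper bound

A state can lag behind its neighbors because the chain skips it, or because the chain leaves it quickly each time. The cover time controls the first effect. After a constant number of cover times, every state has been hit in more than half of a sequence of time blocks. What remains is the small-ball probability of a sum of holding times, which decays like a power. Summing these powers produces the $\ell_p$ norms in (2.1).

### 4.2 The lower bound

We construct the partitions in (2.1) by induction on the scale. Each small ball is classified by the local time needed to meet its demand.

If this quantity is comparable to that of the parent set, the relevant fluctuations are Gaussian, and a packing bound with greedy partitioning suffices.

If it is much smaller, many scales must be crossed in one step. We dominate the visit counts in separated clusters by independent loop ensembles and apply the second moment method. This bounds a capacity, which we convert into a cover by balls of varying radii.

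## 5 Related work

For uniform iid draws, the $k$-cover time is the subject of Newman and Shepp (1960). Matthews (1988) bounded the cover time of any chain by hitting times, to within a factor of order $\ln d$. Winkler and Zuckerman (1996) conjectured that a reversible chain visits all states in roughly stationary proportions within $O(t_{\rm cov})$ steps. Kahn, Kim, Lovász and Vu (2000) proved this up to a factor $(\ln\ln d)^2$. Ding, Lee and Peres (2012) proved it in full, using majorizing measures and the Gaussian free field. Their theorem underlies (1.1), and its proof relies on reversibility.

The closest work to ours is that of Chan, Ding and Li (2021), described in Section 1. Recently, Holmes and Peres (2026) studied the monotonicity of multiple-cover times under a uniform speed-up of the chain.

Wolfer and Kontorovich (2021) obtained minimax bounds for kernel estimation in terms of $\pi_\star$ and the pseudo-spectral gap. Chan, Ding and Li replaced the spectral term by the cover time, at a logarithmic cost for non-reversible chains. Theorem 3.3 removes that cost. Its reduction to independent rows follows Wolfer and Kontorovich's use of Billingsley's array.

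Several of our tools are adaptations of known ones. Concentration of cover times goes back to Aldous (1991); see also Zhai (2018). Greedy partitioning is due to Talagrand (1992). Foster's identity was extended to non-reversible chains by Tetali (1994), and the comparison with a symmetrized network appears in Doyle and Steiner (2011). Lemma 6.7 is the loop decomposition of Wilson (1996); see Marchal (2000) and Le Jan (2011). The passage from capacity to coverings is Frostman's (see Mattila, 1995).

## 6 Proofs

### 6.1 Proof of Theorem 3.1 (part 1): upper bound

The first two lemmas are used in both parts.

**Lemma 6.1.** *Let $a_t,b_t$ be nondecreasing predictable sequences starting at $0$. Suppose that $a_t-b_t+\phi_t$ is a martingale for some adapted $\phi_t\in[0,r]$. Then for $\alpha>\beta\ge0$,*
$$\mathbb P(\exists t:\ a_t\ge\alpha,\ b_t\le\beta)\le2\exp\Big(-\frac{(\alpha-\beta)^2}{4r\alpha}\Big).$$
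*The same holds with $a$ and $b$ exchanged.*

**Proof.** Let $\lambda=(\alpha-\beta)/(2r\alpha)$ and $\theta=\lambda/(1+\lambda r)$. If $a',b'$ are the increments from $t$ to $t+1$, then
$$\mathbb E[1+\lambda\phi_{t+1}\mid\mathcal F_t]=1+\lambda\phi_t+\lambda(b'-a')\le(1+\lambda\phi_t)e^{\lambda b'-\theta a'}.$$
Thus $(1+\lambda\phi_t)e^{\theta a_t-\lambda b_t}$ is a nonnegative supermartingale, and the probability is at most $2e^{-\theta\alpha+\lambda\beta}$. Now use $\theta\ge\lambda-\lambda^2r$. For the last claim, replace $\phi$ by $r-\phi$. $\square$

**Lemma 6.2 (Concentration).** *Let $\emptyset\ne U\subseteq B(x,r)$, $Z=L_x(\sigma_U)$ and $F=\mathbb E_xZ$. From every initial state, $\mathbb EZ\le F$ and*
$$\mathbb P(Z\le s)\le2e^{-(F-s)^2/(4rF)}\quad(0\le s<F),\qquad \mathbb P(Z\ge s)\le2e^{-(s-F)^2/(4rs)}\quad(s>F).$$

**Proof.** For a residual demand $\mathbf q$ supported on $U$, let $g(z,\mathbf q)$ be the expected local time at $x$ accumulated from $z$ until $\mathbf q$ is met. This is nondecreasing in $\mathbf q$. We claim that
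$$0\le g(x,\mathbf q)-g(z,\mathbf q)\le r.$$
The left inequality holds because moving from $z$ to $x$ costs no local time at $x$. For $z\in U\cup\{x\}$, the right inequality follows by first moving from $x$ to $z$ and using (2.2). From any other $z$, neither the residual demand nor $L_x$ changes until $U\cup\{x\}$ is entered.

Let $\mathbf q_t$ be the residual demand at time $t$. Apply Lemma 6.1 to
$$a_t=F-g(x,\mathbf q_t),\qquad b_t=L_x(t\wedge\sigma_U),\qquad \phi_t=g(x,\mathbf q_t)-g(X_t,\mathbf q_t).$$
Here $a_t-b_t+\phi_t=F-\mathbb E[Z\mid\mathcal F_t]$, and $(a_t,b_t)=(F,Z)$ at $t=\sigma_U$. $\square$

**Lemma 6.3 (Repeated coverage).** *There are universal constants $c_1,C_1$ with the following property. Let $x\in U$ and $r=\Delta(U)$, and let $F^0$ be the value of $\mathbb E_xL_x(\sigma_U)$ for constant demand $1$. Let $\ell\ge C_1\max\{F^0,r\}$ and $\tau=\min\{t:L_x(t)\ge\ell\}$. From every initial state, there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le2e^{-c_1\ell/r}$ such that for all $y\in U$:*

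1. *on $\mathcal G$, we have $N_y(\tau)\ge c_1\ell/r$;*
2. *$\mathbb P(\mathcal G,\ L_y(\tau)\le s)\le(s/\ell)^{c_1\ell/r}$ for $0<s\le\ell/C_1$.*

**Proof.** Group the excursions from $x$ into blocks of $b=\lceil40\pi(x)r\rceil$. Put $\lambda=b/\pi(x)\in[40r,41r]$ and $m=\lfloor\ell/(84r)\rfloor$. For large $C_1$, the first $2m$ blocks are complete by time $\tau$. Moreover $m\ge\ell/(160r)$ and $m\lambda\ge\ell/4\ge2F^0$.

Any $m$ of these blocks, concatenated, are distributed as the first $mb$ excursions. By Lemma 6.2, they fail to cover $U$ with probability at most $2e^{-m\lambda/(16r)}\le2e^{-5m/2}$. Let $\mathcal G$ be the event that every choice of $m$ blocks covers $U$. There are at most $4^m$ choices, so $\mathbb P(\mathcal G^c)\le2e^{-m}$. On $\mathcal G$, each $y\in U$ is visited in more than $m$ blocks. This proves the first claim.

The second claim is trivial for $y=x$. Otherwise, let $Y$ be the contribution of one block to $L_y$, and put $\kappa=\kappa(x,y)$ and $\alpha=1/(\pi(x)\kappa)$. The contribution of an excursion that hits $y$ has Laplace transform at most $\gamma=1/(1+\theta\kappa)$ at $\theta>0$. Hence
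$$\mathbb E[e^{-\theta Y};Y>0]\le(1-\alpha+\alpha\gamma)^b-(1-\alpha)^b\le\frac9{\lambda\theta}.$$
To check the last step, suppose first that $\theta\kappa\le1$. Then the first power is at most $e^{-\lambda\theta/2}$. If $\theta\kappa>1$, the mean value theorem bounds the difference by $b\alpha\gamma e^{-b\alpha/4}\le(b\alpha)^2e^{-b\alpha/4}/(\lambda\theta)$.

Take $\theta=m/s$ and a union bound over sets of $m$ blocks that all visit $y$:
$$\mathbb P(\mathcal G,\ L_y(\tau)\le s)\le4^me^{m}\Big(\frac{9s}{m\lambda}\Big)^m\le\Big(\frac{400s}{\ell}\Big)^m\le\Big(\frac s\ell\Big)^{m/2},$$
provided $C_1\ge400^2$. So $c_1=1/320$ works. $\square$

**Normalizing the tree.** Unfold (2.1) into a tree of subsets $v$ of $\Omega$, and write $r_v=\Delta(v)$. Each internal node has an exponent $p_v$, and at a leaf we set $p_v=k(v)$. The values at the nodes satisfy
$$\Psi_v=p_vr_v+\Big(\sum_{w\text{ child of }v}\Psi_w^{p_v}\Big)^{1/p_v}. \tag{6.1}$$
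We modify the tree in three steps, recomputing the values by (6.1).

1. Round the exponents of internal nodes up to powers of $4$. This multiplies values by at most $4$.
2. Whenever an internal child $w$ of $v$ has $p_w\le p_v$, delete $w$ and attach its children to $v$. No value increases, since $\ell_p$ norms decrease in $p$.
3. Delete each original leaf $w$ whose parent $v$ has $p_w<4p_v$.

Now the root has value at most $4\Psi(\Omega)$, and $p_w\ge4p_v$ along every edge. Every state $y$ belongs to a node $v$ with $k_y\le4p_v$.

**Choosing thresholds.** Let $M$ be a large constant. Set $u_{\rm root}=4$ and, for each child $w$ of $v$,
$$u_w=u_v+1+p_v\ln(\Psi_v/\Psi_w).$$
By (6.1), $\sum_we^{-u_w}\le e^{-u_v-1}$, so the sum of $e^{-u_v}$ over all nodes is at most $2e^{-4}$. Define $\ell_v=M\Psi_ve^{u_v/p_v}$. Along an edge $(v,w)$,
$$\omega:=\ln\frac{\ell_v}{\ell_w}=\frac{u_w-1}{p_v}-\frac{u_w}{p_w}\ge\frac{u_w}{2p_v}\ge\frac12\ln\frac{\Psi_v}{\Psi_w}\ge\frac{p_vr_v}{2\Psi_v}.$$
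Consequently
$$\frac{\ell_v}{r_v}\ge M\max\{p_v,u_v\},\qquad\frac{\ell_v}{r_v}\,\omega\min\{\omega,1\}\ge\frac{Mu_w}4. \tag{6.2}$$

**Propagating down the tree.** Choose $x_v\in v$, and let $F_v^0$ be as in Lemma 6.3 for the pair $(x_v,v)$. Put $\ell_v'=\max\{\ell_v,C_1F_v^0\}$, and let $\tau_v,\mathcal G_v$ be given by that lemma at level $\ell'_v$.

Let $T$ be the first time by which $L_{x_{\rm root}}\ge\ell_{\rm root}$ and $\Omega$ has been covered $J=\lceil2C_1\rceil$ times in succession. From every initial state,
$$\mathbb ET\le(J+1)t_{\rm cov}+\ell_{\rm root}\le C(t_{\rm cov}+\Psi(\Omega)).$$
Consider three kinds of bad events.

- The event $\mathcal G_v^c$, which has probability at most $2e^{-c_1\ell_v/r_v}$.
- When $\ell_v'>\ell_v$, the event that one of the $J$ covers adds less than $F_v^0/2$ to $L_{x_v}$. By Lemma 6.2, its probability is at most $2Je^{-\ell_v/(16C_1r_v)}$.
- For an edge $(v,w)$, the event $\mathcal G_v\cap\{L_{x_w}(\tau_v)<\ell_w\}$. Its probability is at most $2\exp(-c\,\omega\min\{\omega,1\}\,\ell_v/r_v)$. This follows from Lemma 6.3 if $\omega\ge\ln C_1$, and from (2.3) and Lemma 6.1 otherwise.

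By (6.2), for large $M$ these probabilities are at most $e^{-u_v}$, $e^{-u_v}$ and $e^{-u_w}$ respectively. Their total is at most $6e^{-4}<1/2$.

If no bad event occurs, induction down the tree gives $\tau_v\le T$ for every $v$. Each $y\in v$ then has at least $c_1Mp_v\ge4p_v$ visits by time $T$, so the demand is met. Restarting after each failure gives $t_{\rm cov}^{(\mathbf k)}\le2\max_x\mathbb E_xT$. $\square$

### 6.2 Proof of Theorem 3.1 (part 2): lower bound

Clearly $t_{\rm cov}\le t_{\rm cov}^{(\mathbf k)}$, so it remains to bound $\Psi(\Omega)$. Define
$$Z(y,\rho)=L_y(\sigma_{B(y,\rho)}),\qquad F(y,\rho)=\mathbb E_yZ(y,\rho).$$
The function $F(y,\cdot)$ is nondecreasing and at least $k_y/\pi(y)$. By (2.3) and the first claim of Lemma 6.2,
$$F(y,\rho)\le F(y',\rho+s)+s\qquad\text{whenever }\kappa(y,y')\le s. \tag{6.3}$$

We work with nonempty sets $A$ and numbers $\ell\ge R>0$, $K\ge1$ such that
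$$\kappa(y,z)\le R,\qquad F(y,2R)\le\ell,\qquad k_y\ge K\ell/R\qquad\text{for all }y,z\in A. \tag{$\star$}$$
These conditions imply $1/\pi(y)\le R/K$ on $A$. The next two lemmas are proved in Section 6.3.

**Lemma 6.4 (Packing).** *There are universal constants $\eta_0\in(0,1)$ and $C$ with the following property. Let $0<r\le R$ and $0<r'\le\eta_0r$, and assume $(\star)$ with $K\ge10^6R/r$. If $S\subseteq A$ is $r$-separated and $F(y,r')\ge\ell'\ge\ell/100$ for all $y\in S$, then*
$$r\ln|S|\le C\big((\sqrt\ell-\sqrt{\ell'})^2+R\big).$$

**Lemma 6.5 (Covering).** *For each $0<\gamma\le1/400$ there is a constant $C_\gamma$ with the following property. Assume $(\star)$ with $K\ge C_\gamma$. Then there are an integer $1\le n\le C_\gamma\ell/R$ and a cover of $A$ by balls $B(y_i,2s_i)$, with $y_i\in A$ and $0<s_i\le\gamma R$, such that*
$$\sum_i(s_i/R)^{15n}\le1,\qquad F(y_i,10s_i)\le C_\gamma\,\ell\sqrt{s_i/R}.$$

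Fix $\eta=\min\{\eta_0/4,1/400\}$, $\gamma=\eta^2/5$ and $K=\max\{C_\gamma,2\cdot10^6/\eta\}$. These are universal constants. Put
$$\varphi(A,\rho)=\max_{y\in A}\sqrt{F(y,\rho)},\qquad\Phi(A,R)=\varphi(A,2R)+\varphi(A,2\eta R)+3\sqrt R.$$
We prove that, for a large universal $\Lambda$,
$$\Psi(A)\le\Lambda\,\Phi(A,R)^2\qquad\text{whenever }\kappa\le R\text{ on }A\times A. \tag{6.4}$$
This suffices. Indeed, take $A=\Omega$ and $R=2t_{\rm hit}$. Optional stopping gives $\mathbb E_yL_y(\sigma_\Omega)\le t_{\rm cov}^{(\mathbf k)}+t_{\rm hit}$, so $\Phi(\Omega,R)^2\le Ct_{\rm cov}^{(\mathbf k)}$.

Inequality (6.4) holds for singletons, and hence whenever $R<1$. By induction, assume it at all scales at most $R/2$, and let $|A|\ge2$. Write $\Phi=\Phi(A,R)$ and define $\ell$ by $\sqrt\ell=\varphi(A,2R)+\sqrt R$, so that $R\le\ell\le\Phi^2$.

Split $A$ into three parts, omitting any that is empty:

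- $A^0$ consists of the states with $k_y<K\ell/R$.
- $A^{\rm lo}$ consists of the other states with $F(y,2\eta^2R)<\ell/100$.
- $A^{\rm hi}$ is the rest.

Then $\Psi(A^0)\le K\ell\le\Lambda\Phi^2/2$, and the other two parts satisfy $(\star)$.

**The low part.** Lemma 6.5 yields a partition of $A^{\rm lo}$ into sets $V_i\subseteq B(y_i,2s_i)$. By (6.3),
$$\Phi(V_i,4s_i)\le2\sqrt{F(y_i,10s_i)}+9\sqrt{s_i}.$$
Let $z_i=16\,\Phi(V_i,4s_i)^2/\ell$. Since $10s_i\le2\eta^2R$, the definition of $A^{\rm lo}$ gives $z_i\le1$. Lemma 6.5 also gives $z_i\le C\sqrt{s_i/R}$, so $\sum_iz_i^{30n}\le C^{30n}$.

It follows that $\sum_iz_i^p\le2^p$ when $p$ is a large constant multiple of $n$. By (2.1) and the induction hypothesis,
$$\Psi(A^{\rm lo})\le pR+\Lambda\ell/8\le C\ell+\Lambda\ell/8\le\Lambda\Phi^2/2.$$

**The high part.** Repeatedly choose a remaining point $w_i\in A^{\rm hi}$ that maximizes $F(\cdot,2\eta^2R)$. Remove the set $A_i$ of remaining points within distance $\eta R/2$ of it. Apply Lemma 6.4 to $\{w_1,\dots,w_i\}$, with $r=\eta R/2$, $r'=2\eta^2R$ and $\sqrt{\ell'}=\varphi(A_i,2\eta^2R)$. For a universal $c_2\le1$, this gives
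$$\Phi-\Phi(A_i,\eta R)\ge\sqrt\ell-\sqrt{\ell'}+\sqrt R\ge c_2\sqrt{R\ln(i+4)}.$$

**Assembling the parts.** Relabel $A^0,A^{\rm lo},A_1,A_2,\dots$ as $U_3,U_4,U_5,U_6,\dots$, and let $\alpha=c_2\sqrt R/\Phi\le1/3$. By the preceding bounds and the induction hypothesis, every part satisfies
$$\alpha\sqrt{\ln i}\le1,\qquad\Psi(U_i)\le\Lambda\Phi^2e^{-\alpha\sqrt{\ln i}}.$$
For $m\ge0$, let $W_m$ be the union of the parts with $4^m\le\ln i<4^{m+1}$, and put $\alpha_m=2^m\alpha$. If $W_m$ is nonempty, then $\alpha_m\le1$.

Apply (2.1) to $W_m$ with $p=8\alpha_m/\alpha^2$. The $p$-th root of the number of parts is at most $e^{\alpha_m/2}$. Hence, for large $\Lambda$,
$$\Psi(W_m)\le\Lambda\Phi^2\Big(\frac{8\alpha_m}{c_2^2\Lambda}+e^{-\alpha_m/2}\Big)\le\Lambda\Phi^2e^{-\alpha_m/4}.$$
Finally, apply (2.1) to the partition $(W_m)$ of $A$ with $p=8/\alpha$. Since $\sum_{m\ge0}e^{-2^{m+1}}\le e^{-1}$,
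$$\Psi(A)\le\Lambda\Phi^2\Big(\frac{8\alpha}{c_2^2\Lambda}+e^{-\alpha/8}\Big)\le\Lambda\Phi^2.$$
This proves (6.4). $\square$

### 6.3 Proofs of the packing and covering lemmas

Let $P_S$ be the kernel of the chain watched only on $S$. For $y\in S$, put $c(y)=\pi(y)(1-P_S(y,y))$.

**Lemma 6.6.** *Give the edge $\{y,z\}\subseteq S$ conductance $\frac12(\pi(y)P_S(y,z)+\pi(z)P_S(z,y))$. The effective resistance between any $y,z\in S$ is at least $\kappa(y,z)$. If $S$ is $r$-separated, then $\sum_{y\in S}c(y)\le2|S|/r$.*

**Proof.** The kernel $P_S$ preserves the restriction of $\pi$ to $S$. The Dirichlet energy of $h=\mathbb P_\cdot(T_y<T_z)$ in this network is therefore
$$\sum_{u\in S}\pi(u)h(u)\,(I-P_S)h(u)=\pi(y)(1-P_Sh(y))=1/\kappa(y,z).$$
Dirichlet's principle gives the first claim. By Foster's identity, conductance times effective resistance sums to $|S|-1$ over the edges. The conductances sum to $\frac12\sum_yc(y)$, which gives the second claim. $\square$

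**A common experiment.** Assume $(\star)$ and fix $x\in S\subseteq A$. Run the chain from $x$ for $\lceil\pi(x)(\ell+30\sqrt{\ell R})\rceil$ full excursions, ending at time $\tau$. The number $\bar\ell=L_x(\tau)$ is deterministic, and $\bar\ell\le\ell+31\sqrt{\ell R}\le32\ell$. The excursion law gives
$$\mathbb EL_y(\tau)=\bar\ell,\qquad\operatorname{Var}L_y(\tau)\le2\bar\ell R\qquad(y\in A). \tag{6.5}$$
By Lemma 6.2, the event $\mathcal E=\{\sigma_{B(x,2R)}\le\tau\}$ has probability at least $1-2e^{-900/248}>0.9$. On $\mathcal E$, we have $L_y(\tau)\ge Z(y,\rho)$ for all $y\in A$ and $\rho\le R$.

**Proof of Lemma 6.4.** Let $D=(\sqrt\ell-\sqrt{\ell'})^2+R$, so that $r\le D\le2\ell$. Suppose that $\ln|S|\ge C_3D/r$ for a large constant $C_3$. After discarding points, we may also assume $\ln|S|\le2C_3D/r$.

Set $s=\ell'-\sqrt{\ell'D}/30$, which is at least $\ell'/2\ge\ell/200$. Take $\eta_0=1/(14400\,C_3)$. For $y\in S$, Lemma 6.2 gives
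$$\mathbb P(Z(y,r')\le s)\le2e^{-D/(3600r')}\le2|S|^{-2}.$$
Together with $\mathcal E$, this shows that
$$\mathbb P\big(\min_{y\in S}L_y(\tau)>s\big)\ge0.8. \tag{6.6}$$

We now bound the same probability from above. Watch the chain on $S$ up to time $\tau$, and merge consecutive repetitions of each state other than $x$. Call the result the *skeleton*, and let $m_y$ be the number of occurrences of $y\ne x$ in it. Given the skeleton, the lengths of the merged runs are independent and geometric, with parameter $\beta_y=c(y)/\pi(y)$ at $y$.

In particular, $m_y/c(y)$ is the conditional mean of $L_y(\tau)$. Let $\ell''=\ell+111\sqrt{\ell R}$. By (6.5) and Chebyshev's inequality, $\mathbb P(m_y>c(y)\ell'')\le0.01$. By Lemma 6.6, at least half of the states of $S$ have $c(y)\le4/r$. So with probability at least $0.9$, at least $|S|/4$ states $y\ne x$ satisfy both $m_y\le c(y)\ell''$ and $c(y)\le4/r$.

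Fix such a state. Put $b=\lfloor\pi(y)s\rfloor$, $s'=b/\pi(y)\ge\ell/400$ and $\beta'=\beta_y\ell''/s'$. The assumption on $K$ gives $\beta_y\le\beta'\le1/2$. Conditionally on the skeleton, the event $L_y(\tau)\le s$ has probability
$$q=\mathbb P(\operatorname{Bin}(b,\beta_y)\ge m_y).$$
With $\beta'$ in place of $\beta_y$, this probability is at least $1/2$, since $m_y\le\lfloor b\beta'\rfloor$. A change of measure and the Cauchy–Schwarz inequality yield
$$\frac14\le q\Big(1+\frac{(\beta'-\beta_y)^2}{\beta_y(1-\beta_y)}\Big)^{b}\le q\exp\Big(\frac{2c(y)(\ell''-s')^2}{s'}\Big)\le q\,e^{C_4D/r}.$$
The last step uses $\ell''-s'\le115\sqrt{\ell D}$, and $C_4$ does not depend on $C_3$.

These events are conditionally independent. For large $C_3$, at least one occurs with conditional probability at least $0.9$. This contradicts (6.6). $\square$

The covering lemma needs the following domination. The *weight* of a path under a matrix $Q$ is the product of the entries of $Q$ along it.

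**Lemma 6.7 (Loop domination).** *Let $Q$ be substochastic with spectral radius less than $1$, and let $G=(I-Q)^{-1}$. There is a random vector $\xi$ of positive integers such that*
$$\mathbb E\prod_y(1+\theta_y)^{-\xi_y}=\frac1{\det(I+G\operatorname{diag}\theta)}\qquad(\theta\ge0).$$
*If a path with prescribed endpoints is drawn with probability proportional to its weight, then its visit counts can be coupled to be at most $\xi$ coordinatewise.*

**Proof.** Order the states $y_1,y_2,\dots$. Independently for each $i$, draw a closed path at $y_i$ within $V_i=\{y_i,y_{i+1},\dots\}$, possibly of length zero, with probability proportional to its weight. Let $\xi$ count all positions of all these paths, endpoints included.

Write $\Theta=\operatorname{diag}\theta$, and use subscripts for principal submatrices. The transform of $\xi$ is
$$\prod_i\frac{((I+\Theta-Q)_{V_i})^{-1}(y_i,y_i)}{((I-Q)_{V_i})^{-1}(y_i,y_i)}=\frac{\det(I-Q)}{\det(I+\Theta-Q)},$$
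because the product telescopes by Cramer's rule. In particular, the law of $\xi$ does not depend on the order.

A path decomposes uniquely into its loop erasure $y_1,\dots,y_m$ and closed paths at each $y_i$ that avoid $y_1,\dots,y_{i-1}$. The weights multiply. Given the loop erasure, these closed paths are thus the first $m$ paths of the construction above, for any order that begins with $y_1,\dots,y_m$. Drawing the remaining paths completes the coupling. $\square$

**Proof of Lemma 6.5.** Set $r_j=400^{-j}\gamma R$ for $j=0,1,2$, and $n=\lceil640000\,\ell/r_1\rceil$. Take $C_\gamma$ large enough that $k_y\ge100n$ on $A$. For $y\in A$, let $\rho_y$ be the largest $\rho\in(0,R]$ such that
$$F(y,\rho)\ge100\,n\rho\ln(3R/\rho). \tag{6.7}$$
It exists because $F(y,\cdot)$ is nondecreasing and bounded away from zero. Also $\rho_y\le\ell/(100n)\le r_1$.

Put $\delta(y,z)=\max\{\kappa(y,z),\rho_y,\rho_z\}\le R$. The *energy* of a probability measure $\mu$ on $A$ is
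$$\sum_{y,z}\mu(y)\mu(z)\big(R/\delta(y,z)\big)^n\ \ge1.$$
Let $I_j(y)$ be the least energy of a probability measure on $A\cap B(y,r_j)$.

**Step 1: few separated balls have small energy.** We show that for $j\in\{0,1\}$ and $E\ge1$,
$$S\subseteq A\text{ is }r_j\text{-separated and }I_{j+1}\le E\text{ on }S\quad\Longrightarrow\quad|S|\le40\cdot2^nE. \tag{6.8}$$
Suppose that $|S|>40\cdot2^nE$. For $w\in S$, let $\mu_w$ minimize the energy on the cluster $V_w=A\cap B(w,r_{j+1})$. The clusters are disjoint. Run the common experiment and watch the chain on their union. A *sojourn* is a maximal run in one cluster. Let $m_w$ be the number of sojourns in $V_w$, and call $w$ *lost* if $w=x$ or $m_w>n$.

*Few clusters are lost.* Let $w\ne x$ have $c(w)\le100/r_j$. Let $h(z)$ be the probability that the chain started at $z$ first meets $S$ at $w$. Then $h(X_t)+c(w)L_w(t)$ is a submartingale, so (2.2) gives $|h(z)-h(z')|\le c(w)\kappa(z,z')$. Hence $h\ge3/4$ on $V_w$ and $h\le1/4$ on the other clusters.

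Thus $h$ falls by at least $1/2$ between the start of a sojourn in $V_w$ and the next entrance to another cluster. Summing the submartingale increments over these intervals gives
$$\mathbb Em_w\le2c(w)\bar\ell\le n/100.$$
By Lemma 6.6, at most $|S|/50$ points have $c(w)>100/r_j$. Since $|S|>80$, the expected fraction of lost points is at most $0.05$.

*A second moment.* Condition on the watched sequence with each sojourn outside $V_x$ replaced by its two endpoints. This determines which points are lost. The replaced sojourns are then independent paths as in Lemma 6.7, where $Q$ is the watched kernel restricted to the cluster.

We may therefore construct counts $\xi_y$ with three properties:

- On each cluster, $\xi$ is a sum of $n$ independent copies of the vector in Lemma 6.7.
- These sums are independent across clusters, and independent of the conditioning.
- $N_y(\tau)\le\xi_y$ on every cluster that is not lost.

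Fix a cluster $V_w$ with Green matrix $G$, and fix another center $w'\in S$. For $y\in V_w$, put $g_y=G(y,y)/\pi(y)$. Then $g_y\le\mathbb E_yL_y(T_{w'})\le R$. Define
$$\theta_y=\frac1{\pi(y)\rho_y},\qquad Y_y=(1+g_y/\rho_y)^n(1+\theta_y)^{-\xi_y}.$$
We have $\mathbb EY_y=1$ and $Y_y\le(2R/\rho_y)^n$. For distinct $y,z\in V_w$, Lemma 6.7 gives $\mathbb EY_yY_z=(1-q_yq_z\chi)^{-n}$, where
$$q_y=\frac{g_y}{g_y+\rho_y},\qquad\chi=\frac{G(y,z)G(z,y)}{G(y,y)G(z,z)}.$$
Clearly $1-q_y\ge\rho_y/(2R)$.

The number $\chi$ is the probability that a commute from $y$ to $z$ and back avoids the other clusters. By (2.2), the expected local time at $w'$ during this commute equals $\kappa(y,z)$. Conditionally on hitting $w'$, it is at most $2R$. So $1-\chi\ge\kappa(y,z)/(2R)$.

Altogether, $\mathbb EY_yY_z\le(2R/\delta(y,z))^n$, and this also holds for $y=z$. The variable
$$W=\frac1{|S|}\sum_{w\in S}\sum_{y\in V_w}\mu_w(y)Y_y$$
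therefore has mean $1$ and variance at most $2^nE/|S|\le1/40$. It follows that
$$\mathbb P(\mathcal E,\ W\ge1/2)\ge0.8. \tag{6.9}$$

*The contradiction.* Write $F_y=F(y,\rho_y)$. On $\mathcal E$, each $y\in V_w$ falls into at least one of the following cases.

- The point $w$ is lost. By independence, such terms contribute at most $0.05$ to $\mathbb EW$.
- $Z(y,\rho_y)\le F_y/2$. By Lemma 6.2 and (6.7), the expectation of $Y_y$ on this event is at most $2(2R/\rho_y)^ne^{-F_y/(16\rho_y)}\le0.01$.
- $\xi_y/\pi(y)\ge F_y/2$. Under the law with density $Y_y$, the variable $\xi_y$ is a sum of $n$ geometric variables, each of mean at most $1+1/\theta_y$. So $\xi_y/\pi(y)$ has mean at most $n/\pi(y)+n\rho_y\le F_y/50$. By Markov's inequality, the expectation of $Y_y$ on this event is at most $0.04$.

Thus $\mathbb E[W;\mathcal E]\le0.1$, which contradicts (6.9) and proves (6.8).

**Step 2: a measure that charges a ball around every point.** We construct a measure $\nu$ of mass at most $1$ such that each $y\in A$ has a radius $s\in[\rho_y,r_0]$ with
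$$\nu(B(y,s))\ge(s/R)^{15n}. \tag{6.10}$$

Consider first the points with $I_1(y)\le\gamma^{-8n}$. By (6.8), a maximal $r_0$-separated subset of them has size at most $\frac12\gamma^{-9n}$. Give each of its points mass $\gamma^{9n}$. This uses total mass at most $1/2$, and it ensures (6.10) with $s=r_0$ for all the points under consideration.

Among the other points, repeatedly choose a remaining $w_i$ that minimizes $I_2$. Remove the set $A_i$ of remaining points within distance $r_1$ of it. By (6.8),
$$i\le40\cdot2^nI_2(y)\qquad(y\in A_i). \tag{6.11}$$
Let $\mu_i$ minimize the energy on $A_i$. Its energy $E_i$ satisfies $E_i\ge I_1(w_i)>\gamma^{-8n}$. First-order optimality gives
$$\sum_z\mu_i(z)\big(R/\delta(y,z)\big)^n\ge E_i\qquad(y\in A_i), \tag{6.12}$$
with equality on the support of $\mu_i$.

Fix $y\in A_i$. The left side of (6.12) is at most $\sum_s\mu_i(B(y,s))(2R/s)^n$, where $s$ runs over the radii $R,R/2,R/4,\dots$ that are at least $\rho_y$. Since $\sum_ss/(2R)\le1$, one of these radii satisfies
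$$\mu_i(B(y,s))\ge E_i\,\big(s/(2R)\big)^{n+1}.$$
The left side is at most $1$, which forces $s\le2\gamma^4R\le r_2$.

By the equality case of (6.12), the measure $\mu_i$ conditioned on $B(y,s)$ has energy at most $E_i/\mu_i(B(y,s))$. Hence $I_2(y)\le(2R/s)^{n+1}\le(R/s)^{4n}$, and (6.11) gives $i\le(R/s)^{5n}$.

Now add $\sum_i\mu_i/(4i^2)$ to $\nu$. This has mass less than $1/2$, and it gives $B(y,s)$ mass at least $\frac14(s/R)^{14n}$. So (6.10) holds for these points as well.

**Step 3: extracting the cover.** From the balls in (6.10), select disjoint balls $B(y_i,s_i)$ greedily in order of decreasing radius. The balls $B(y_i,2s_i)$ cover $A$, and disjointness gives $\sum_i(s_i/R)^{15n}\le1$.

Since $\rho_{y_i}<10s_i\le R$, inequality (6.7) fails at $\rho=10s_i$. Therefore
$$F(y_i,10s_i)\le1000\,ns_i\ln(R/s_i)\le1000\,nR\sqrt{s_i/R}.$$
As $nR/\ell$ is bounded in terms of $\gamma$ alone, the lemma follows. $\square$

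### 6.4 Proof of Theorem 3.2

Covering the space $k$ times in succession gives $t_{\rm cov}^{(k)}\le k\,t_{\rm cov}$. Taking $p=2\ln d/\ln\ln d$ in (3.1) gives
$$t_{\rm cov}^{(k)}\le C\Big(\frac{\ln d}{\ln\ln d}\,t_{\rm cov}+\sqrt{\ln d}\,\frac k{\pi_\star}\Big).$$
Together these prove the upper bound.

For the lower bound, take the lazy directed cycle on $\mathbb Z/d\mathbb Z$ with
$$P(y,y+1)=1/k,\qquad P(y,y)=1-1/k.$$
Its stationary distribution is uniform and $t_{\rm cov}=1+k(d-1)$. Thus $t_{\rm cov}+k/\pi_\star\le2kd$.

Let $Y_y$ count the forward moves among the first $k-1$ transitions out of $y$. These variables are independent with law $\operatorname{Bin}(k-1,1/k)$. Put $j=\min\{k-1,\lfloor\ln d/(2\ln\ln d)\rfloor\}$, which is at least $1$. Then
$$\mathbb P(Y_y\ge j)\ge e^{-1}\binom{k-1}jk^{-j}\ge e^{-1}(2j)^{-j}\ge\frac1{e\sqrt d}.$$
So with probability at least $1/2$, some $Y_y$ is at least $j$. In that case the chain makes at least $j$ full laps before its $k$-th visit to $y$.

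By Wald's identity, $\mathbb E\sigma_\Omega$ is $k$ times the expected number of forward moves made by time $\sigma_\Omega$. Hence $t_{\rm cov}^{(k)}\ge jkd/2$, and the ratio is at least $j/4$. $\square$

### 6.5 Proof of Theorem 3.3

**Reduction to a demand.** Define
$$s_y=\Big(\sum_z\sqrt{P(y,z)}\Big)^2\in[1,d],\qquad k_y=\Big\lceil\frac{4s_y+8\ln(20d)}{\varepsilon^2}\Big\rceil.$$
Generate the chain from Billingsley's array, in which the successive transitions out of $y$ are read from an iid sequence with law $P(y,\cdot)$. Let $e_j$ be the $\ell_1$ error of the empirical distribution of its first $j$ entries. Then $\mathbb Ee_j\le\sqrt{s_y/j}$, and $(e_j)$ is a reverse submartingale. Doob's inequality and the bounded-differences estimate for the moment generating function give
$$\mathbb P\Big(\sup_{j\ge k_y}e_j>\varepsilon\Big)\le\inf_{\lambda>0}e^{-\lambda\varepsilon/2+\lambda^2/(2k_y)}=e^{-k_y\varepsilon^2/8}\le\frac1{20d}.$$
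If $m\ge20\,t_{\rm cov}^{(\mathbf k)}$, the demand is met with probability at least $19/20$. By Theorem 3.1, it remains to show that $\Psi(\Omega)\le C(t_{\rm hit}+a)$, where $a=d/(\pi_\star\varepsilon^2)$.

**Clustering the difficult rows.** For each integer $j\ge0$ with $2^j\le d^{1/4}$, consider the states with $2^{-j-1}<s_y/d\le2^{-j}$. The unit vectors $v_y=\sqrt{P(y,\cdot)}$ have squared inner product greater than $2^{-j-1}$ with $\mathbf 1/\sqrt d$. If $N$ of them have pairwise inner products below $2^{-j-2}$, then
$$N^22^{-j-1}<\Big\|\sum v_y\Big\|_2^2\le N+N^22^{-j-2},$$
so $N<2^{j+2}$. These states can therefore be partitioned into fewer than $2^{j+2}$ groups, where each member $y$ of a group has $\langle v_y,v_{y'}\rangle\ge2^{-j-2}$ with the group's center $y'$.

Let $y\ne y'$ be such a member, and put $o_z=\min\{P(y,z),P(y',z)\}$. By Cauchy–Schwarz, $\sum_zo_z\ge\langle v_y,v_{y'}\rangle^2/2\ge2^{-2j-5}$.

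Consider the network of Lemma 6.6 with $S=\Omega$. For $z\notin\{y,y'\}$, the path $y,z,y'$ has conductance at least $\pi_\star o_z/4$. The edge $\{y,y'\}$ has conductance at least $\pi_\star(o_y+o_{y'})/2$. These routes are in parallel, so $\kappa(y,y')\le2^{2j+7}/\pi_\star$.

**Bounding $\Psi$.** Split a group $U$ into singletons and take $p=1+\ln d$ in (2.1). Since $8^j\le d^{3/4}$,
$$\Psi(U)\le C\,\frac{4^j\ln d}{\pi_\star}+e\max_{y\in U}\frac{k_y}{\pi_\star}\le Ca2^{-j}.$$
Every state outside the groups has $s_y\le d^{3/4}$, and hence $\Psi(\{y\})\le Cad^{-1/4}$. Partition $\Omega$ into the groups and these singletons, and take $p=4$:
$$\Psi(\Omega)\le8t_{\rm hit}+Ca\Big(\sum_{j\ge0}2^{j+2}2^{-4j}+1\Big)^{1/4}\le C(t_{\rm hit}+a).\qquad\square$$
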